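# OPTIMALITY CONDITIONS FOR COEFFICIENT CONTROLS IN A SECOND ORDER ORDINARY DIFFERENTIAL EQUATION WITH A ROUGH NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a state constrained tracking problem for the equation $(y'/u)'+\theta(y)=0$, $y(0)=y'(1)=0$. The control $u$ ranges over a convex set of Lipschitz functions lying between two positive constants. For every bounded Borel function $\theta\ge0$ we prove a Fritz John multiplier rule, with a linear adjoint equation, at each local minimizer whose state is not zero. Neither smallness of the data nor uniqueness of the state is required. If $\theta$ is continuous and positive at $y(1)$, the linearized boundary condition at $x=1$ is given by a cone in a plane. Under a nondegeneracy condition on the control variations, this cone determines all limits of the difference quotients of the states and gives a terminal condition for the adjoint state. If $\theta$ is moreover Dini continuous, we identify it with the tangent cone to the graph of the time map. Three examples conclude the paper.

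## 1. Introduction and formulation of the problem

This paper deals with the problem $\mathbf P_\theta$ of minimizing
$$\mathcal J(y)=\int_0^1(y(x)-h(x))^2\,dx$$
over the pairs $(u,y)$ such that $u\in\Sigma_{ad}$,
$$\frac{d}{dx}\Big(\frac{y'(x)}{u(x)}\Big)+\theta(y(x))=0\ \text{ a.e. in }(0,1),\qquad y(0)=0,\quad y'(1)=0,\tag{1}$$
and
$$0\le y(x)\le a\qquad\forall x\in[0,1].\tag{2}$$
Here $h\in C([0,1])$, $a,b>0$ and $0<\omega<\Omega$ are given, and $\theta:[0,a]\to[0,b]$ is a Borel function. We write $\mathcal U$ for the set of Lipschitz functions from $[0,1]$ to $[\omega,\Omega]$, and $\Sigma_{ad}$ is a convex subset of $\mathcal U$. A typical choice, with $k>0$, is
$$\Sigma_k=\{u\in\mathcal U:\ |u'|\le k\text{ a.e.}\}.\tag{3}$$

A *state* of $u$ is a function $y\in C^1([0,1])$, with $y'/u$ absolutely continuous, which satisfies (1) and (2). If $u\in\Sigma_{ad}$, the pair $(u,y)$ is then *admissible*. A control may have several states or none. The norm of $C([0,1])$ is denoted by $\|\cdot\|$, and local optimality refers to this norm in both variables.

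The problem is due to Akkouchi, Bounabat and Goebel [1]. They take $\theta\in C^1$ with Lipschitz constant $l$ and assume $b\Omega\le2a$ and $l\Omega<2$, so that each control has exactly one state. Let $u_0$ be optimal and let $y_\lambda$ be the state of $u_0+\lambda(u-u_0)$. Their main result [1, Theorem 3.1] says that $(y_\lambda-y_0)/\lambda$ converges uniformly to a function $\tilde y$ and that $\int_0^1(y_0-h)\tilde y\,dx\ge0$. In [2] they treat Lipschitz functions $\theta$ by means of Clarke's generalized directional derivative.

For related elliptic problems, controls in the leading coefficient are studied in [10], and a nonsmooth Lipschitz nonlinearity in [7]. Equations with several states and a differentiable nonlinearity are treated in [5], [13]. Christof [6] obtains differentiability and optimality conditions for the monotone non-Lipschitz term $\operatorname{sgn}(y)|y|^\alpha$. None of these works covers a nowhere differentiable nonlinearity.

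We prove the following results about an admissible pair $(u_0,y_0)$ with $y_0\not\equiv0$.

* If the pair is locally optimal, a Fritz John multiplier rule holds with no further assumption on $\theta$ or on the constants (Theorem 3.4). The constraint $y\le a$ may be active.
* If $\theta$ is continuous and $\theta(y_0(1))>0$, the condition $\tilde y'(1)=0$ of the smooth theory is replaced by a planar cone $K$. In each nondegenerate direction, $K$ gives exactly the limits of the difference quotients (Theorem 3.5). If one such direction exists, which is always the case for (3), $K$ also gives a terminal condition in the multiplier rule.
* If in addition $\theta$ is Dini continuous, for instance Hölder continuous with any exponent, we compute $K$ from a scalar function which depends on $\theta$ alone (Theorem 3.6).

Theorem 3.1 of [1] is recovered in Remark 3.8. Its first assertion can fail when $\theta$ is Hölder continuous of exponent $1/2$ (Example 4.3), so the cone cannot be avoided. Our arguments are one-dimensional and use the sign of $\theta$. When $\theta$ is discontinuous and $\theta(y_0(1))>0$, our multiplier rule contains no terminal condition.

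Several of the tools are classical. Changes of the independent variable were used in optimal control by Dubovitskii and Milyutin [8], and they give the Du Bois-Reymond condition for Borel Lagrangians [3], [4]. Quasi-derivatives are a standard device for singular potentials [11]. For the time map see [12]. The exponent $1/2$ reflects the smoothing property of Abel integrals [9].

## 2. The state equation and the existence of optimal pairs

We extend $\theta$, the controls and their variations to $\mathbb R$ by their values at the end points. A *trajectory* of $u\in\mathcal U$ is a function $y\in C^1(\mathbb R)$, constant on $[1,\infty)$, such that
$$y'(x)=u(x)p(x),\qquad p(x)=\int_x^1\theta(y(s))\,ds\qquad(x\le1).\tag{4}$$
We call $p$ its *flux*. Trajectories are nondecreasing. Hence the states are the restrictions to $[0,1]$ of the trajectories with $y(0)=0$ and $y(1)\le a$. A state determines its trajectory, because $\theta(y(x))=\theta(0)$ for $x\le0$.

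### Variation of the control by a change of variable

Let $\bar y$ be a nonconstant trajectory of $u_0\in\mathcal U$, with flux $\bar p$. Put $\bar g=\theta\circ\bar y$, and let $c\le1$ be the smallest zero of $\bar p$. Then $\bar y$ is constant on $[c,\infty)$, and $c<1$ implies $\theta(\bar y(1))=0$. For locally bounded measurable $r$ we set
$$(Ar)(x)=\frac{2}{\bar p(x)^2}\int_x^c\bar p\,\bar g\,r\,ds\qquad(x<c).\tag{5}$$
Since $(\bar p^2)'=-2\bar p\bar g$, this is a weighted mean of $r$ over $[x,c]$.

**Lemma 2.1.** *For $u\in\mathcal U$ and $\tau\in\mathbb R$, the equation*
$$X(x)=c+\tau-\int_x^c\frac{r}{\sqrt{Ar}}\,ds,\qquad r=\frac{u_0}{u\circ X},\tag{6}$$
*has a unique continuous solution on $(-\infty,c]$. Extended by $X(x)=x+\tau$ for $x>c$, it is an increasing bi-Lipschitz bijection of $\mathbb R$. It is the identity for the data $(u_0,0)$. If $\tilde X$ corresponds to $(\tilde u,\tilde\tau)$, then*
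$$\sup_{[c-R,\infty)}|X-\tilde X|\le C\big(\|u-\tilde u\|+|\tau-\tilde\tau|\big),\tag{7}$$
*where $C$ depends only on $R,\omega,\Omega$ and the Lipschitz constant of $\tilde u$.*

*If $\tau=0$, or if $\theta(\bar y(1))=0$ and $c+\tau\le1$, then $y=\bar y\circ X^{-1}$ is a trajectory of $u$, and $y(1)=\bar y(1)$.*

*Proof.* The functions $r$ and $Ar$ take their values in $[\omega/\Omega,\Omega/\omega]$. Therefore the right-hand sides of (6) for $(u,\tau,X)$ and $(\tilde u,\tilde\tau,\tilde X)$ differ at $x$ by at most
$$|\tau-\tilde\tau|+C\int_x^c\Big(\|u-\tilde u\|+\operatorname{Lip}(\tilde u)\max_{[s,c]}|X-\tilde X|\Big)ds.$$
Picard iteration and Gronwall's lemma give existence, uniqueness and (7). On $(-\infty,c)$ the derivative $X'=r/\sqrt{Ar}$ is continuous and lies between two positive constants. As $A1=1$, the identity solves (6) for $(u_0,0)$.

Put $P=\bar p\sqrt{Ar}$. From $P^2=2\int_x^c\bar p\bar gr$ we get $P'=-\bar gX'$ a.e. and $P(c-)=0$. Under either assumption on $\tau$ it follows that
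$$P(x)=\int_{X(x)}^{c+\tau}\theta(y)\,ds=\int_{X(x)}^1\theta(y)\,ds\qquad(x<c).$$
Moreover $y'\circ X=u_0\bar p/X'=(u\circ X)P$. This proves (4) to the left of $c+\tau$. On $[c+\tau,1]$ both $y'$ and the flux vanish. □

**Lemma 2.2.** *Let $\theta$ be continuous. If $\theta(M)>0$, each $u\in\mathcal U$ has exactly one trajectory $Y(u,M)$ with the value $M$ at $x=1$. It depends continuously on $(u,M)$, in $C^1$ on compact intervals.*

*Proof.* Existence follows from Peano's theorem, since $\theta$ is bounded. Let $y,\bar y$ be two such trajectories. Their fluxes $p,\bar p$ are positive and nonincreasing on $(-\infty,1)$, so both map $(-\infty,1]$ bijectively onto $(-\infty,M]$.

Put $X=y^{-1}\circ\bar y$, $P=p\circ X$ and $r=u/(u\circ X)$. For $x<1$ we have $PX'=r\bar p$ and $P'=-\bar gX'$. Hence $(P^2)'=-2\bar p\bar gr$, so that $P^2=\bar p^2Ar$ and $X'=r/\sqrt{Ar}$. Thus $X$ solves (6) with $u_0=u$ and $\tau=0$, and it is the identity. Continuity follows from uniqueness and the Arzelà–Ascoli theorem. □

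From now on $(u_0,y_0)$ is an admissible pair with $y_0\not\equiv0$. We denote its flux by $p_0$ and set
$$g=\theta\circ y_0,\qquad\kappa=u_0'/u_0,\qquad M_0=y_0(1).$$
The number $c\in(0,1]$ and the operator $A$ will be those of $\bar y=y_0$. Some statements need the hypothesis

**(H)** $\theta$ is continuous and $\theta(M_0)>0$.

Under (H) we have $c=1$, and we write $Y_M=Y(u_0,M)$ for $M$ near $M_0$.

For $v\in C([0,1])$ and $\tau\in\mathbb R$, let $\xi$ be the unique continuous solution of the linear Volterra equation
$$\xi(x)=\tau+\int_x^c\Big(\sigma-\frac12A\sigma\Big)ds,\qquad\sigma=\frac v{u_0}+\kappa\xi\qquad(x\le c),\tag{8}$$
extended by $\tau$ for $x>c$. On $[0,1]$ we define $w_{v,\tau}=-y_0'\xi$ and $w_v=w_{v,0}$. The function $w_{v,\tau}$ is linear in $(v,\tau)$.

**Lemma 2.3.** *Let $\varepsilon_n\to0^+$, $u_n\in\mathcal U$, $(u_n-u_0)/\varepsilon_n\to v$ uniformly, and $\tau_n/\varepsilon_n\to\tau$. Suppose either that $\bar y_n=y_0$, or that (H) holds and $\bar y_n=Y_{M_n}$ with $M_n\to M_0$. Let $X_n$ solve (6) for $\bar y_n,u_n,\tau_n$. Then*
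$$(\bar y_n\circ X_n^{-1}-\bar y_n)/\varepsilon_n\longrightarrow w_{v,\tau}\quad\text{in }C([0,1]).$$

*Proof.* By (7), the functions
$$\xi_n=\frac{X_n-\mathrm{id}}{\varepsilon_n},\qquad\sigma_n=\frac{1-r_n}{\varepsilon_n}=\frac{u_n\circ X_n-u_0}{\varepsilon_n\,u_n\circ X_n}$$
are uniformly bounded on $[-1,c]$. If $A_n$ is the operator (5) of $\bar y_n$, equation (6) gives
$$\xi_n'=-\sigma_n+\tfrac12A_n\sigma_n+O(\varepsilon_n).$$
So the $\xi_n$ are equi-Lipschitz. Let a subsequence converge uniformly to $\xi$. Then $\sigma_n\to\sigma=v/u_0+\kappa\xi$ wherever $u_0$ is differentiable. By dominated convergence, together with Lemma 2.2 in the second case, $A_n\sigma_n\to A\sigma$ on $[-1,c)$. Hence $\xi$ solves (8), and the whole sequence converges uniformly on $[-1,\infty)$.

It follows that $(X_n^{-1}-\mathrm{id})/\varepsilon_n=-\xi_n\circ X_n^{-1}\to-\xi$ uniformly on $[0,1]$. Since $\bar y_n'\to y_0'$ locally uniformly, the mean value theorem completes the proof. □

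### Existence of optimal pairs

**Theorem 2.4.** *Suppose that $\Sigma_{ad}$ is compact in $C([0,1])$ and that an admissible pair exists. If $\theta$ is continuous, or if $\inf\theta>0$, then $\mathbf P_\theta$ has a solution. If $\theta$ is continuous and $b\Omega\le2a$, every $u\in\mathcal U$ has a state.*

*Proof.* Along a suitable minimizing sequence, $u_n$, $y_n$ and $p_n$ converge uniformly to $u\in\Sigma_{ad}$, $y$ and $p$. It suffices to show that $\theta(y_n)\to\theta(y)$ in $L^1(0,1)$. This is clear for continuous $\theta$.

If $m=\inf\theta>0$, then $y_n',y'\ge\omega m\delta$ on $[0,1-\delta]$. For continuous $\vartheta$ we obtain
$$\int_0^{1-\delta}|(\theta-\vartheta)(y_n)|\,dx\le(\omega m\delta)^{-1}\|\theta-\vartheta\|_{L^1(0,a)},$$
and likewise for $y$. The convergence follows by density and the boundedness of $\theta$.

The last assertion is Schauder's theorem for the map $y\mapsto\int_0^xu(s)\int_s^1\theta(y(t))\,dt\,ds$ on the set of continuous functions satisfying (2). □

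## 3. Necessary conditions of optimality for $\mathbf P_\theta$

### The adjoint equation

Let $f\in L^\infty(0,c)$. We say that $\psi$ solves $\Lambda\psi=f$ if $\psi$ and a function $e=e_\psi$ are locally absolutely continuous on $[0,c)$ and
$$e=p_0\psi'+g\psi,\qquad e'=\kappa p_0\psi'+f\qquad\text{a.e.}\tag{9}$$
This is a linear system for $(\psi,e)$ with locally bounded coefficients, so its Cauchy problem is uniquely solvable. We denote by $N$ the two-dimensional space of solutions of $\Lambda z=0$.

No derivative of $\theta$ occurs in (9). When $\theta$ is Lipschitz, expanding the derivatives gives
$$\Lambda\psi=y_0'\big[(\psi'/u_0)'+\theta'(y_0)\psi\big].$$
For $\nu,\mu\in\mathbb R$, the adjoint problem is
$$\Lambda\psi=-\nu\,y_0'\,(y_0-h),\qquad\psi(0)=0,\qquad e_\psi(0)=\mu y_0'(0).\tag{10}$$
We put
$$j(z)=\int_0^1(y_0-h)z\,dx,\qquad[\psi,z]=\frac{\psi'z-\psi z'}{u_0}=\frac{e_\psi z-\psi e_z}{y_0'}.$$

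**Lemma 3.1.** (1) *For every solution of (9), $p_0\psi'$ is integrable on $(0,c)$ and $e_\psi$ is absolutely continuous on $[0,c]$.*

(2) *If $\psi$ solves (10), then*
$$\nu j(w_{v,\tau})-\mu w_{v,\tau}(0)=\int_0^cv\,\frac{y_0'\psi'}{u_0^2}\,dx+\tau e_\psi(c).\tag{11}$$

(3) *Assume (H). Every solution of (9) extends continuously to $[0,1]$, with $g(1)\psi(1)=e_\psi(1)$. The functional $z\mapsto z(1)$ is not zero on $N$. If $\psi$ solves (10) and $z\in N$, then $[\psi,z]$ has a limit at $1$, and*
$$\nu j(z)-\mu z(0)=-[\psi,z](1).\tag{12}$$

*Proof.* (1) We have $(\psi/p_0)'=e/p_0^2$ and $\int_s^xgp_0\le p_0(s)^2/2$. Fubini's theorem yields
$$\int_0^xg|\psi|\le\frac12p_0(0)|\psi(0)|+\frac12\int_0^x|e|.$$
Since $e'=\kappa(e-g\psi)+f$, we get $|e(x)|\le C+C\int_0^x|e|$. So $e$ is bounded, and $g\psi$, $p_0\psi'$ and $e'$ are integrable.

(2) Here $\psi=p_0\int_0^xe/p_0^2$, so Fubini's theorem gives $\frac12\int_0^ce\,A\sigma=\int_0^c\sigma g\psi$. By (8),
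$$\int_0^ce\,\xi'=-\int_0^c\sigma(e-g\psi)=-\int_0^c\Big(\frac v{u_0}+\kappa\xi\Big)p_0\psi'.$$
On the other hand, integration by parts gives
$$\int_0^ce\,\xi'=\tau e(c)+\mu w_{v,\tau}(0)-\int_0^c\kappa\xi p_0\psi'-\nu j(w_{v,\tau}).$$
Comparing the two expressions proves (11).

(3) L'Hôpital's rule, applied to the quotient of $\psi/p_0$ by $1/p_0$, shows that $\psi(x)\to e(1)/g(1)$ as $x\to1$.

For $z\in N$, the function $B=e_\psi z-\psi e_z$ satisfies $B'=(\kappa-g/p_0)B+fz$, while $y_0''=(\kappa-g/p_0)y_0'$. Hence $[\psi,z]'=fz/y_0'$. For the solution of (10) we have $[\psi,z](0)=\mu z(0)$, and (12) follows.

Finally, let $z_1,z_2\in N$ vanish at $1$. Then $e_{z_i}(1)=0$ and $e_{z_i}'$ is bounded, so $e_{z_i}=O(1-x)$. The constant $[z_1,z_2]$ therefore tends to zero at $1$, and $z_1,z_2$ are linearly dependent. □

In particular, under (H), every $z\in N$ satisfies
$$W(x)+\int_x^1\kappa W\,ds=g(1)z(1)-g(x)z(x),\qquad W=p_0z'.\tag{13}$$

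### The cone of terminal variations

Assume (H). Let $K_+$, respectively $K_-$, be the set of all limits in $C([0,1])$
$$z=\lim_{n\to\infty}\frac{Y_{M_n}-y_0}{\varepsilon_n},\qquad\varepsilon_n\to0^+,\quad M_n\to M_0,\tag{14}$$
with $M_n\ge M_0$, respectively $M_n\le M_0$. We set
$$K=K_-\cup K_+\ \text{ if }M_0<a,\qquad K=K_-\ \text{ if }M_0=a.$$
Let $\eta$ be the modulus of continuity of $\theta$, and let
$$\Theta(s)=\int_0^s\theta(r)\,dr,\qquad\gamma(t)=\sqrt t+\int_1^\infty\eta(ts)s^{-3/2}ds.$$
The function $\gamma$ is nondecreasing, $\gamma\ge\eta$, and $\gamma(0+)=0$. Below we write $t=1-x$, and the constants do not depend on $M$ near $M_0$.

**Lemma 3.2.** *Assume (H).*

(1) *If $z=Y_M-y_0$ with $M$ near $M_0$, or if $z\in N$, then*
$$|z(x)-z(1)|+t|z'(x)|\le C\|z\|\gamma(t)\qquad(0\le x<1).\tag{15}$$
*In particular, the functions $(Y_M-y_0)/\|Y_M-y_0\|$, for $M\ne M_0$ near $M_0$, form a relatively compact subset of $C([0,1])$.*

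(2) *Each of $K_+$ and $K_-$ is a closed ray or a closed convex sector, possibly a half-plane, in $N$.*

*Proof.* (1) Let $p$ be the flux of $Y_M$. On $[0,1]$ we have $C^{-1}t\le p\le bt$. The energy $E=u_0p^2/2$ satisfies $(E+\Theta(Y_M))'=\kappa E$, that is,
$$E(x)+\int_x^1\kappa E\,ds=\Theta(M)-\Theta(Y_M(x)).\tag{16}$$
Let $E_0$ be the energy of $y_0$. Put $m=M-M_0$, $\zeta=z-m$, $\hat p=(p+p_0)/2$ and $W=E-E_0=\hat pz'$. Subtracting the identities (16) for $M$ and $M_0$, we find
$$W+\int_x^1\kappa W\,ds=F-\hat\theta\zeta,\tag{17}$$
where
$$F=\int_0^m\big[\theta(M_0+s)-\theta(y_0+s)\big]ds,\qquad\hat\theta=\int_0^1\theta(y_0+m+s\zeta)\,ds.$$
We have $|F|\le C\|z\|\eta(t)$, and Gronwall's lemma gives $|W|\le C\|z\|$. Thus
$$|\hat p\zeta'+\hat\theta\zeta|\le C\|z\|(\eta(t)+t).$$

By (H), there is $\delta>0$ such that $\hat\theta/\hat p\ge1/(2t)$ whenever $|m|\le\delta$ and $0<t\le\delta$. Variation of constants, starting from $x=1-\delta$, gives for $t\le\delta$
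$$|\zeta(x)|\le C\|z\|\sqrt t\,\Big(1+\int_t^\delta(\eta(s)+s)s^{-3/2}ds\Big)\le C\|z\|\gamma(t).$$
For $t\ge\delta$ the last bound is trivial. Now (17) gives $|W|\le C\|z\|\gamma(t)$, which proves (15). Relative compactness follows from the Arzelà–Ascoli theorem.

For $z\in N$ the same proof applies. Indeed, (13) has the form (17) with $\zeta=z-z(1)$, $\hat p=p_0$, $\hat\theta=g$ and $F=(g(1)-g)z(1)$.

(2) Let $z$ be given by (14), and divide (17) by $\varepsilon_n$. The right-hand side tends uniformly to $g(1)z(1)-gz$. By Gronwall's lemma, $W_n/\varepsilon_n$ has a uniform limit $W$. The derivatives of the quotients in (14) then tend to $W/p_0$, locally uniformly on $[0,1)$. So (13) holds, and $z\in N$.

The cone $K_\pm$ is generated by the cluster set of $(Y_M-y_0)/\|Y_M-y_0\|$ as $M\to M_0^\pm$. This curve is continuous and relatively compact, so its cluster set is nonempty, compact and connected. It lies in $\{z\in N:\|z\|=1,\ \pm z(1)\ge0\}$, which is half of the unit circle of $N$ by Lemma 3.1(3). Hence it is a point or a closed arc of that half. □

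### The main results

When (H) fails we put $K=\{0\}$. Let $V$ be the convex cone of pairs $(v,\tau)$ such that $v=s(u-u_0)$ for some $s\ge0$ and $u\in\Sigma_{ad}$, and

* $\tau=0$ if $\theta(M_0)>0$;
* $\tau\le0$ if $\theta(M_0)=0$ and $c=1$;
* $\tau$ is arbitrary if $c<1$.

**Lemma 3.3.** *Let $(v,\tau),(v_1,\tau_1)\in V$, $z\in K$ and $\tilde y=w_{v,\tau}+w_{v_1,\tau_1}+z$. Suppose that $\tilde y(0)=0$ and $w_{v_1,\tau_1}(0)\ne0$. Then there are $\varepsilon_n\to0^+$, $s_n\to1$ and admissible pairs $(u_0+\varepsilon_n(v+s_nv_1),y_n)$ such that $(y_n-y_0)/\varepsilon_n\to\tilde y$ uniformly.*

*Proof.* If $z=0$, take $\bar y_n=y_0$ and $\varepsilon_n=1/n$. Otherwise take $\bar y_n=Y_{M_n}$ and $\varepsilon_n$ from (14), with $M_n\le a$.

For large $n$ and all $s\in[0,2]$, the control $u_0+\varepsilon_n(v+sv_1)$ lies in $\Sigma_{ad}$ by convexity. Apply Lemma 2.1 to $\bar y_n$, this control and the shift $\varepsilon_n(\tau+s\tau_1)$. We obtain trajectories $y_{n,s}$, continuous in $s$, with $y_{n,s}(1)\le a$. Lemma 2.3 applies along every convergent sequence of values of $s$. Therefore
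$$\frac{y_{n,s}-y_0}{\varepsilon_n}\longrightarrow\tilde y+(s-1)w_{v_1,\tau_1}$$
in $C([0,1])$, uniformly in $s$. At $x=0$ the limit is $(s-1)w_{v_1,\tau_1}(0)$. The intermediate value theorem gives $s_n\to1$ with $y_{n,s_n}(0)=0$, and $y_n=y_{n,s_n}$ is a state. □

For the terminal condition we shall use the assumption

**(R)** $w_{u-u_0}(0)\ne0$ for at least one $u\in\Sigma_{ad}$.

It holds whenever $\Sigma_{ad}-u_0$ spans a dense subspace of $C([0,1])$, in particular for $\Sigma_k$. Otherwise (11), with $(\nu,\mu)=(0,1)$, would give $\psi'=0$, hence $\psi\equiv0$, contrary to $e_\psi(0)\ne0$.

**Theorem 3.4.** *Let $\theta:[0,a]\to[0,b]$ be any Borel function, and let $(u_0,y_0)$ be locally optimal, with $y_0\not\equiv0$. Then there are $\nu\in\{0,1\}$ and a solution $\psi$ of*
$$\Lambda\psi=-\nu\,y_0'\,(y_0-h),\qquad\psi(0)=0,$$
*not both zero, for which the following assertions hold.*

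(1) *For all $u\in\Sigma_{ad}$,*
$$\int_0^c(u-u_0)\,\frac{y_0'\psi'}{u_0^2}\,dx\ge0.\tag{18}$$

(2) *If $\theta(M_0)=0$, then $e_\psi(c)\le0$, with equality when $c<1$.*

(3) *Suppose that (H) and (R) hold, and let $Q\subset K$ be a convex cone containing $0$, for example $K_-$, or $K$ itself if it is convex. Then $(\nu,\psi)$ can be chosen so that, in addition,*
$$[\psi,z](1)\le0\qquad\forall z\in Q.$$
*If $z(0)$ takes both signs on $Q$, then $\nu=1$.*

*Proof.* Outside the situation of (3), put $Q=\{0\}$. Let $\pi(z)=(z(0),j(z))$ and consider the convex cone
$$D=\{\pi(w_{v,\tau}+z):\ (v,\tau)\in V,\ z\in Q\}\subset\mathbb R^2.$$

Suppose that $(0,-1)$ is an interior point of $D$. Then some $(v_1,\tau_1)\in V$ has $w_{v_1,\tau_1}(0)\ne0$. This is immediate if $Q=\{0\}$, and it is (R) otherwise. After multiplying $(v_1,\tau_1)$ by a small positive number, we have $(0,-1)-\pi(w_{v_1,\tau_1})\in D$. So there is a function $\tilde y$ as in Lemma 3.3 with $j(\tilde y)=-1$. The admissible pairs given by that lemma converge to $(u_0,y_0)$, and
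$$\frac{\mathcal J(y_n)-\mathcal J(y_0)}{\varepsilon_n}\longrightarrow2j(\tilde y)=-2.$$
This contradicts local optimality.

By separation, there is $(\nu,\mu)\ne(0,0)$, with $\nu\in\{0,1\}$, such that $\nu d_2-\mu d_1\ge0$ for all $(d_1,d_2)\in D$. Let $\psi$ solve (10). If $\nu=0$, then $\mu\ne0$ and $\psi\not\equiv0$. Formula (11) gives (1) for $\tau=0$ and (2) for $v=0$. Formula (12) gives the inequality in (3). Finally, if $\nu=0$, then $\mu z(0)\le0$ on $Q$, so $z(0)$ cannot take both signs. □

We turn to the difference quotients. Fix $u\in\Sigma_{ad}$ and put $v=u-u_0$ and $u_\lambda=u_0+\lambda v$. We call $\tilde y$ a *derived state* if it is the uniform limit of $(y_n-y_0)/\lambda_n$, where $\lambda_n\to0^+$ and $y_n$ is a state of $u_{\lambda_n}$.

**Theorem 3.5.** *Assume (H), and let $S_v=\{\tilde y\in w_v+K:\ \tilde y(0)=0\}$.*

(1) *Every derived state belongs to $S_v$. If $w_v(0)\ne0$, every element of $S_v$ is a derived state.*

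(2) *Suppose that no nonzero element of $K$ vanishes at $0$. If $\lambda_n\to0^+$ and $y_n\to y_0$ are states of $u_{\lambda_n}$, then $(y_n-y_0)/\lambda_n$ has a uniformly convergent subsequence.*

(3) *If $(u_0,y_0)$ is locally optimal, then $\int_0^1(y_0-h)\tilde y\,dx\ge0$ for every derived state $\tilde y$.*

*Proof.* Let $y_n\to y_0$ be states of $u_{\lambda_n}$, and put $M_n=y_n(1)\le a$. By Lemma 2.2, for large $n$, $y_n$ is the trajectory which Lemma 2.1 produces from $Y_{M_n}$ and the data $(u_{\lambda_n},0)$. By Lemma 2.3,
$$\frac{y_n-y_0}{\lambda_n}=w_v+\frac{Y_{M_n}-y_0}{\lambda_n}+o(1)\quad\text{in }C([0,1]).\tag{19}$$
This proves the first part of (1). The second part is Lemma 3.3 for the pairs $(0,0)$ and $(v,0)$, with $\lambda_n=\varepsilon_ns_n$.

Evaluating (19) at $0$ gives $Y_{M_n}(0)=O(\lambda_n)$. If $\|Y_{M_n}-y_0\|/\lambda_n$ were unbounded, Lemma 3.2 would give $z\in K$ with $\|z\|=1$ and $z(0)=0$. So in case (2) this ratio is bounded, and Lemma 3.2(1) gives a convergent subsequence.

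Assertion (3) follows from $(\mathcal J(y_n)-\mathcal J(y_0))/\lambda_n\to2j(\tilde y)$. □

### Computation of the cone

Under (H), the *time map*
$$\mathcal T(M)=\int_0^M\frac{ds}{\sqrt{2(\Theta(M)-\Theta(s))}}$$
is finite near $M_0$. It does not involve the control. Let $\mathcal K_\pm\subset\mathbb R^2$ be the right and left tangent cones to its graph, that is, the sets of limits of
$$\big(M_n-M_0,\ \mathcal T(M_n)-\mathcal T(M_0)\big)/\varepsilon_n,\qquad\varepsilon_n\to0^+,\quad\pm(M_n-M_0)\ge0.$$
Put $G_0=\Theta(M_0)-\Theta(y_0)$ and, for $z\in N$ and $0\le x<1$,
$$\beta_x(z)=\frac{z(x)}{\sqrt{2G_0(x)}}-\theta(M_0)z(1)\int_0^x\frac{y_0'\,ds}{(2G_0)^{3/2}}.\tag{20}$$

**Theorem 3.6.** *Assume (H) and the Dini condition $\int_0^1\eta(t)\,dt/t<\infty$.*

(1) *The limit $\beta(z)=\lim_{x\to1}\beta_x(z)$ exists for all $z\in N$. The map $z\mapsto(z(1),\beta(z))$ is an isomorphism of $N$ onto $\mathbb R^2$, and it carries $K_\pm$ onto $\mathcal K_\pm$.*

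(2) *The set $L=K_-\cup K_+$ is a line if and only if $\mathcal T$ has a derivative $d\in[-\infty,\infty]$ at $M_0$. Its equation in $N$ is $\beta(z)=d\,z(1)$ if $d$ is finite, and $z(1)=0$ if $d$ is infinite.*

(3) *If $\int_0^1\eta(t)t^{-3/2}dt<\infty$, in particular if $\theta$ is Hölder continuous with exponent greater than $1/2$, then $d$ exists and is finite, and $L=\{z\in N:z'(1)=0\}$.*

*Proof.* (1) By Fubini's theorem, the Dini condition implies $\int_0^1\gamma(t)\,dt/t<\infty$. With $E$ as in (16), put $I=\int_x^1\kappa E$ and $G=E+I=\Theta(M)-\Theta(Y_M)$. The index $0$ refers to $M=M_0$. On $[0,1]$, both $E$ and $G$ lie between $C^{-1}t^2$ and $Ct^2$, and $|I|\le Ct^3$.

Differentiating (20), and using (13) and $y_0'p_0=2E_0$, we obtain
$$\frac{d}{dx}\beta_x(z)=(2G_0)^{-3/2}\Big(2I_0z'-y_0'\int_x^1\kappa p_0z'\,ds\Big).$$
By (15), the absolute value of this expression is at most $C\|z\|\gamma(t)/t$. So $\beta(z)$ exists.

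Suppose that $z(1)=\beta(z)=0$. Then $z/p_0\to0$ at $1$. Put $q(t)=\sup_{[1-t,1)}|z|/p_0$. From (13) and Gronwall's lemma we get $|W|\le Ct\,q(t)$, and hence $|e_z|=|\int_x^1\kappa W|\le Ct^2q(t)$. Since $(z/p_0)'=e_z/p_0^2$, we find $q(t)\le C\int_0^tq$. Thus $z=0$, and the map is an isomorphism.

Next we show that (14) implies
$$\frac{\mathcal T(M_n)-\mathcal T(M_0)}{\varepsilon_n}\longrightarrow\beta(z).\tag{21}$$
Fix $x\in[0,1)$. As $Y_M'=\sqrt{2u_0E}$, a substitution gives
$$\mathcal T(M)=\int_0^{Y_M(x)}\frac{ds}{\sqrt{2(\Theta(M)-\Theta(s))}}+\int_x^1\sqrt{u_0}\,\Big(1+\frac IE\Big)^{-1/2}ds.\tag{22}$$
The first term is a $C^1$ function of $(M,Y_M(x))$, and its contribution to the quotient in (21) tends to $\beta_x(z)$. In the second term, $1+I/E=G/E$ is bounded away from zero. Moreover, (15) gives $|E-E_0|\le C\|Y_M-y_0\|\gamma(t)$, so that on $[0,1)$
$$\Big|\frac IE-\frac{I_0}{E_0}\Big|\le\frac{|I-I_0|}{E}+\frac{|I_0|\,|E-E_0|}{EE_0}\le C\|Y_M-y_0\|\frac{\gamma(t)}t.$$
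The contribution of the second term is therefore bounded by $C\int_0^{1-x}\gamma(t)\,dt/t$, uniformly in $n$. Letting $n\to\infty$ and then $x\to1$ proves (21). So $K_\pm$ is mapped into $\mathcal K_\pm$.

Conversely, let $M_n,\varepsilon_n$ define a nonzero vector of $\mathcal K_\pm$, and put $\delta_n=\|Y_{M_n}-y_0\|$. Along a subsequence, $(Y_{M_n}-y_0)/\delta_n\to z\in K_\pm$, with $\|z\|=1$. By (21),
$$\big(M_n-M_0,\ \mathcal T(M_n)-\mathcal T(M_0)\big)/\delta_n\longrightarrow(z(1),\beta(z))\ne0.$$
The given vector is thus a positive multiple of $(z(1),\beta(z))$.

(2) By (1) and Lemma 3.2(2), $L$ is a line exactly when $\mathcal K_+$ and $\mathcal K_-$ are opposite rays. This means that $d$ exists, and the equation of $L$ follows from (1).

(3) Write $\mathcal T(M)=\int_0^M\big(2\Theta(M)-2\Theta(M-r)\big)^{-1/2}dr$. The derivative of the integrand with respect to $M$ is bounded by $C\eta(r)r^{-3/2}$. Hence
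$$d=\frac1{\sqrt{2\Theta(M_0)}}+\int_0^1\frac{(g-g(1))\,y_0'}{(2G_0)^{3/2}}\,ds.$$
Since $\big((2G_0)^{-1/2}\big)'=gy_0'(2G_0)^{-3/2}$, formula (20) can be written as
$$\beta_x(z)=\frac{z(x)-z(1)}{\sqrt{2G_0(x)}}+z(1)\Big(\frac1{\sqrt{2\Theta(M_0)}}+\int_0^x\frac{(g-g(1))\,y_0'}{(2G_0)^{3/2}}\,ds\Big).$$
Now $\sqrt{2G_0}\sim\sqrt{u_0(1)}\,\theta(M_0)\,t$ as $t\to0$. So $z'(1)$ exists, and
$$\beta(z)=d\,z(1)-\frac{z'(1)}{\sqrt{u_0(1)}\,\theta(M_0)}.$$
The assertion follows from (2). □

**Corollary 3.7.** *Assume (H) and the Dini condition. Suppose that $\mathcal T$ has a finite or infinite derivative at $M_0$, and that no nonzero element of $L$ vanishes at $0$. Let $\tilde y$ be the unique element of $w_v+L$ with $\tilde y(0)=0$. It depends linearly on $v=u-u_0$.*

(1) *If $M_0<a$, then for small $\lambda>0$ there are states $y_\lambda$ of $u_\lambda$ with $y_\lambda\to y_0$.*

(2) *Whenever such a family is given, $(y_\lambda-y_0)/\lambda\to\tilde y$ in $C([0,1])$. If $(u_0,y_0)$ is also locally optimal, then $\int_0^1(y_0-h)\tilde y\,dx\ge0$.*

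*Proof.* The cones $K_\pm$ are opposite rays whose nonzero elements do not vanish at $0$. So for each small $\delta>0$, the numbers $Y_{M_0\pm\delta}(0)$ have opposite signs. By Lemma 2.2, the same is true of $Y(u_\lambda,M_0\pm\delta)(0)$ for small $\lambda$. Taking a zero of $M\mapsto Y(u_\lambda,M)(0)$ closest to $M_0$ proves (1). Since $S_v\subset\{\tilde y\}$, Theorem 3.5 gives (2). □

**Remark 3.8.** Let $\theta$ be Lipschitz with constant $l$, and suppose that $b\Omega\le2a$ and $l\Omega<\pi^2/4$. This includes the setting of [1]. If $z(0)=z'(1)=0$ and $|(z'/u)'|\le l|z|$ with $u\in\mathcal U$, then
$$\frac1\Omega\int_0^1z'^2\le l\int_0^1z^2\le\frac{4l}{\pi^2}\int_0^1z'^2,$$
so $z=0$. Hence the states given by Theorem 2.4 are unique, and by compactness they depend continuously on the control.

If some state has $\theta(y(1))=0$, uniqueness for the Cauchy problem makes it zero, and then all states are zero. Otherwise (H) holds. By Theorem 3.6(3) and the inequality above, no nonzero element of $L$ vanishes at $0$. Corollary 3.7(2) now gives both assertions of [1, Theorem 3.1].

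The terminal condition of Theorem 3.4(3), with $Q=K$, takes here its usual form: $\psi'(1)=0$ if $M_0<a$, and $\psi'(1)\ge0$ if $M_0=a$.

## 4. Examples

**Example 4.1.** We take $\Sigma_{ad}=\Sigma_k$ and suppose that $\theta$ is not Lipschitz on any subset of $[0,a]$ of positive measure. Let $(u_0,y_0)$ be locally optimal, with $y_0\not\equiv0$. We show that, for almost every $x\in(0,c)$,
$$u_0(x)\in\{\omega,\Omega\}\quad\text{or}\quad|u_0'(x)|=k\quad\text{or}\quad y_0(x)=h(x).\tag{23}$$

Let $J\subset(0,c)$ be a compact interval on which $\omega<u_0<\Omega$. Let $k'<k$, and suppose that $Z=\{x\in J:|u_0'(x)|\le k'\}$ has positive measure. Take $(\nu,\psi)$ from Theorem 3.4 and put $\Psi(x)=\int_0^xy_0'\psi'/u_0^2$.

If $\chi$ is bounded, vanishes outside $Z$ and has integral zero, then $u_0\pm\varepsilon\int_0^x\chi\in\Sigma_k$ for small $\varepsilon$. So (18) gives $\int\chi\Psi=0$. Thus $\Psi$ is constant a.e. on $Z$. Consequently $\psi'=0$ and $e_\psi=g\psi$ a.e. on $Z$.

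On $J$, the functions $\psi$ and $e_\psi$ are Lipschitz and $y_0$ is bi-Lipschitz. If a set $Z\cap\{|\psi|\ge\delta\}$ with $\delta>0$ had positive measure, the identity $\theta\circ y_0=e_\psi/\psi$ would contradict the assumption on $\theta$. Therefore $\psi=e_\psi=0$ a.e. on $Z$. Uniqueness for (9) excludes $\nu=0$. Since $e_\psi'=0$ a.e. on $Z$, the adjoint equation gives $y_0=h$ a.e. on $Z$. Countably many choices of $J$ and $k'$ prove (23).

Almost every Brownian path $B$ provides such a nonlinearity, $\theta=\varepsilon e^B$. Indeed, for fixed $s$, the proportion of $r\in(0,1/n)$ with $|B(s+r)-B(s)|\le r^{3/4}$ has expectation $O(n^{-1/4})$. By the theorems of Fatou and Fubini, almost surely its lower limit is zero for almost every $s$. At a density point of a set on which $B$ is Lipschitz, it would tend to one. For small $\varepsilon>0$, Theorem 2.4 gives an optimal pair, and $c=1$.

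**Example 4.2.** Let $\theta$ be positive, nonincreasing and Dini continuous. Suppose that $M_0<a$ and that, near $M_0$,
$$\theta(s)=\theta(M_0)-\operatorname{sgn}(s-M_0)|s-M_0|^\alpha,\qquad0<\alpha\le\tfrac12.$$
The integrand $(2\Theta(M)-2\Theta(M-r))^{-1/2}$ of the time map is nondecreasing in $M$. Its derivative at $M_0$ is comparable to $r^{\alpha-3/2}$ for small $r$. By Fatou's lemma, $\mathcal T'(M_0)=+\infty$, so $L=\{z\in N:z(1)=0\}$.

For $z=Y_M-y_0$, the monotonicity of $\theta$ gives $(zz'/u_0)'\ge0$. As $z'(1)=0$, we get $zz'\le0$ and $\|z\|=|z(0)|$. This equality passes to $L$, so Corollary 3.7 applies. The difference quotients converge, and their limit satisfies the Dirichlet conditions
$$\tilde y(0)=\tilde y(1)=0,$$
although every state satisfies $y'(1)=0$.

The adjoint state behaves in the same way. For $z\in L$ we have $e_z=o(1-x)$ and $z/p_0\to\sqrt{u_0(1)}\,\beta(z)$ as $x\to1$. Hence
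$$[\psi,z](1)=\theta(M_0)\psi(1)\beta(z)/\sqrt{u_0(1)}.$$
If the pair is locally optimal and (R) holds, Theorem 3.4 with $Q=L$ gives $\nu=1$ and $\psi(0)=\psi(1)=0$. A similar vanishing of the derivative where the nonlinearity is singular occurs in [6].

**Example 4.3.** We take $a=b=\omega=1$, $\Omega=2$ and $\Sigma_{ad}=\Sigma_k$. Let $\theta=1$ on $[0,\frac12]$ and
$$\theta(\tfrac12+s)=1-\varphi(s),\qquad\varphi(s)=\tfrac18\sqrt s\,(3+\sin\log s)\qquad(0<s\le\tfrac12).$$
Since $0<\varphi'(s)\le Cs^{-1/2}$ and $\varphi<1/2$, the function $\theta$ is positive, nonincreasing and Hölder continuous of exponent $1/2$. Each control has a state by Theorem 2.4. It is unique by the monotonicity argument of Example 4.2, and therefore depends continuously on the control.

Let $u_0=1$ and $u=2$. Then $y_0=x-x^2/2$ and $M_0=1/2$, and this pair is optimal for $h=y_0$. For $m>0$ put $\Phi(r)=\int_{(m-r)_+}^m\varphi$, so that $0\le\Phi(r)\le\frac12\sqrt m\min(r,m)$. Taylor's formula and an integration by parts give
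$$\begin{aligned}\mathcal T(\tfrac12+m)&=\int_0^{1/2+m}\frac{dr}{\sqrt{2(r-\Phi(r))}}=\sqrt{1+2m}+\int_0^{1/2+m}\frac{\Phi(r)}{(2r)^{3/2}}\,dr+O(m^{3/2})\\&=1+m+\frac1{\sqrt2}\int_0^m\frac{\varphi(s)}{\sqrt{m-s}}\,ds+O(m^{3/2})\\&=1+m\big(c_0+c_1\sin(\log m+c_2)\big)+O(m^{3/2}).\end{aligned}$$
Here $c_2$ is a real constant and, in terms of Euler's beta function,
$$c_0=1+\frac{3\,\mathrm B(\frac32,\frac12)}{8\sqrt2}\ >\ c_1=\frac{|\mathrm B(\frac32+i,\frac12)|}{8\sqrt2}\ >\ 0.$$

Formula (22), for the constant control $1+\lambda$, gives $\mathcal T(y_\lambda(1))=\sqrt{1+\lambda}$. Thus $m=y_\lambda(1)-\frac12$ is positive and tends continuously to zero with $\lambda$. It follows that the cluster values of $(y_\lambda(1)-y_0(1))/\lambda$ fill the interval
$$\Big[\frac1{2(c_0+c_1)},\ \frac1{2(c_0-c_1)}\Big].$$
So the difference quotients have no limit, and the Hölder exponent in Theorem 3.6(3) cannot be lowered to $1/2$. Theorem 3.4, Theorem 3.5 and Theorem 3.6(1) still apply. The cone $K_+$ is a sector with nonempty interior, $w_v(0)=-\frac12$, and the derived states form a nondegenerate segment.
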